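# A SHORT EXISTENCE PROOF FOR THE GENERALIZED HYPERBOLIC QR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bojanczyk, Higham, and Patel showed that a pair of real matrices $A$, $B$ has a generalized hyperbolic QR factorization with respect to a signature matrix $J$ when $B$ has full row rank and $A^TJA$ is positive definite on the null space of $B$. We prove their theorem, under the same assumptions, from one LQ factorization and one Cholesky factorization. The $J$-orthogonal factor is given by an explicit formula in which the only matrix to be inverted is triangular with positive diagonal. The argument needs no hyperbolic QR factorization, no induction over hyperbolic transformations, and no theorem on indefinite quadratic forms.

*AMS subject classification (2020):* 15A23, 65F20, 65F25.

*Key words:* generalized hyperbolic QR factorization, $J$-orthogonal matrix, generalized Householder transformation, Cholesky factorization, indefinite least squares problem.

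## 1 Introduction.

Given $A\in\mathbb{R}^{(p+q)\times n}$, $B\in\mathbb{R}^{s\times n}$ and vectors $b$ and $d$, consider the equality constrained indefinite least squares problem

$$\text{ILSE}:\qquad \min_x\,(b-Ax)^TJ(b-Ax)\quad\text{subject to } Bx=d, \tag{1.1}$$

in which $J=\operatorname{diag}(-I_q,I_p)$. The unconstrained problem was treated by Chandrasekaran, Gu, and Sayed [4] and by Bojanczyk, Higham, and Patel [1]. The latter authors studied (1.1) in [2] under the conditions

$$\operatorname{rank}(B)=s,\qquad x^TA^TJAx>0\ \text{ whenever } Bx=0,\ x\ne0. \tag{1.2}$$

These conditions force

$$k:=n-s\le p. \tag{1.3}$$

Indeed, if $s+p<n$ then some $x\neq0$ is annihilated both by $B$ and by the last $p$ rows of $A$, and for this vector $x^TA^TJAx\le0$.

A square matrix $H$ is called $J$-orthogonal when $H^TJH=J$. The perturbation theory in [2], and one of the two algorithms given there, rest on a factorization of $A$ and $B$ with one orthogonal and one $J$-orthogonal factor [2, Thm. 1.1]. Our purpose is to prove its existence directly. We use only two textbook facts (see, e.g., [5, Chaps. 4 and 5]), neither of which involves $J$.

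* *LQ factorization.* For every real square matrix $X$, singular or not, there is an orthogonal $Q$ for which $XQ$ is lower triangular with nonnegative diagonal. This is the QR factorization of $X^T$, with the signs of the columns of $Q$ chosen suitably.
* *Cholesky factorization.* Every symmetric positive definite matrix can be written $L^TL$, where $L$ is lower triangular with positive diagonal. This is the usual statement with the indices read in reverse order.

We take for $H$ a generalized Householder transformation. In the orthogonal case this device is old [3], [7], [10], and it is known that the matrix inverted in it can be made nonsingular by a triangularization; see He and Shao [6, Sec. 3.2]. Our observation is that the factor $Q$, which is needed for $B$ in any case, supplies this triangularization if we first append the last $k$ rows of $A$ to $B$.

Blocks with a zero dimension are understood to be empty, so the cases $s=0$ and $k=0$ are included in what follows.

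THEOREM 1.1 (GENERALIZED HYPERBOLIC QR FACTORIZATION [2]). *Suppose that $A\in\mathbb{R}^{(p+q)\times n}$ and $B\in\mathbb{R}^{s\times n}$ satisfy* (1.2)*, where $J=\operatorname{diag}(-I_q,I_p)$, and put $k=n-s$. Then, for some orthogonal $Q$ and some $J$-orthogonal $H$,*

$$HAQ=\begin{bmatrix}L_{11}&0\\ L_{21}&L_{22}\end{bmatrix},\qquad BQ=\begin{bmatrix}K&0\end{bmatrix}, \tag{1.4}$$

*with $K\in\mathbb{R}^{s\times s}$ and $L_{22}\in\mathbb{R}^{k\times k}$ nonsingular and lower triangular.*

PROOF. Let $A_2$ consist of the last $k$ rows of $A$, and take the $n\times n$ LQ factorization

$$\begin{bmatrix}B\\ A_2\end{bmatrix}Q=\begin{bmatrix}K&0\\ *&T\end{bmatrix}. \tag{1.5}$$

Here $K$ and $T$ are lower triangular with nonnegative diagonal, and $K$ is nonsingular because $\operatorname{rank}(B)=s$. Let $C$ consist of the last $k$ columns of $AQ$, so that the bottom $k\times k$ block of $C$ is $T$.

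The last $k$ columns of $Q$ are independent and lie in $\operatorname{null}(B)$. By (1.2), $C^TJC$ is therefore positive definite and has a Cholesky factorization $L^TL$. Put

$$F=\begin{bmatrix}0\\ L\end{bmatrix}\in\mathbb{R}^{(p+q)\times k},\qquad W=C+F,\qquad S=W^TJC.$$

By (1.3) we have $JF=F$, so $F^TJC=L^TT$ and $F^TJF=L^TL=C^TJC$. Hence

$$S=L^T(L+T),\qquad W^TJW=2L^TL+L^TT+T^TL=S+S^T. \tag{1.6}$$

Both $L$ and $L+T$ are triangular with positive diagonal. Thus $S$ is nonsingular and we may define

$$H=WS^{-1}W^TJ-I. \tag{1.7}$$

Then $HC=W-C=F$, which gives (1.4) with $L_{22}=L$. Finally, by (1.6),

$$H^TJH=J+JWS^{-T}\bigl(W^TJW-S-S^T\bigr)S^{-1}W^TJ=J.\qquad\square$$

The statement about inversion in the abstract refers to (1.7) written in terms of the normalized matrix $U=WL^{-1}$, namely

$$H=U\,(I+TL^{-1})^{-1}U^TJ-I.$$

The matrix $I+TL^{-1}$ is lower triangular with diagonal entries at least $1$. Strictly, the normalization also inverts $L$, which is likewise triangular with positive diagonal.

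The proof is now complete, and the remaining sections comment on it. Section 2 compares it with earlier arguments. Section 3 deduces the hyperbolic QR factorization, which in [2] is the starting point, and Section 4 works through a small example. We are concerned only with existence: we do not revisit the rounding error analysis of [2], and we make no claim about the stability of (1.7) in floating point arithmetic.

## 2 Comparison with earlier proofs.

Once a basis of $\operatorname{null}(B)$ has been chosen, the substance of Theorem 1.1 is the existence of a *square* $J$-orthogonal matrix that triangularizes $C$. There are two established ways to obtain one.

### 2.1 Elimination.

The proof in [2] factorizes $B^T$, reorders the data with exchange matrices, and then quotes the hyperbolic QR factorization from [1], where it is built from Householder transformations and hyperbolic rotations. One can use instead the hyperbolic Householder transformations of Rader and Steinhardt [9].

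A complete recent proof along these lines, for a matrix with one block already triangular, is given by Pas and Patrinos [8, Lem. 1, Prop. 1]. It has three parts: the construction and verification of a reflector for one vector, a Schur complement argument showing that definiteness passes to the reduced matrix, and an induction in which the transformations are embedded and multiplied together. A further induction [8, Lem. 2] gives a compact representation of the product that resembles (1.7).

Our verification of (1.7) is the same calculation as the first of these three parts, done with matrices in place of vectors. When $k=1$, we have $S=W^TJW/2$, the matrix $-H$ is a hyperbolic reflector, and $T\ge0$ is the familiar choice of sign. The point of (1.5) is that it makes the corresponding choice for all $k$ columns in advance. No reduced matrices arise, and the ordinary Cholesky factorization is all that is needed in place of the other two parts.

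### 2.2 Completion of a basis.

The second approach begins, as ours does, with an LQ and a Cholesky factorization. The matrix $V=CL^{-1}$ satisfies $V^TJV=I_k$, so $C=VL$ is a thin factorization of the kind studied by Tiep and Son [13, Prop. 1]. It remains to extend $V$ to a $J$-orthogonal matrix.

That this is possible is an instance of Witt's extension theorem. To prove it directly, one shows that $\operatorname{null}(V^TJ)$ is a complement of $\operatorname{range}(V)$ on which the form is nondegenerate, diagonalizes the form on this complement, counts the signs by Sylvester's law of inertia, and inverts the completed matrix. The identities (1.6) and the formula (1.7) replace all four steps, and the complement is never constructed.

The two factorizations that we retain are essentially present in the conclusion of the theorem. Any factorization (1.4) displays an LQ factorization of $B$ and, since $L_{22}^TL_{22}=C^TJC$, a Cholesky factor of $C^TJC$ up to signs. Our only addition is to carry $k$ more rows through the first of them.

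### 2.3 Origin of the formula.

For $J=I$, the transformation (1.7) is, apart from its sign, the generalized Householder transformation studied by Brønlund and Johnsen [3], Kaufman [7], and Schreiber and Parlett [10]. The relation $W^TW=S+S^T$ is the orthogonality condition in the basis–kernel representation of Sun and Bischof [12]. Block reflectors for indefinite scalar products were studied by Singer and Singer [11].

The closest account to ours is that of He and Shao [6], who work with positive definite inner products. The algebra in the last two lines of our proof appears, in that setting, in [6, Thms. 1 and 4]. Their "second choice" in [6, Sec. 3.2], which they attribute to earlier work, uses a QR factorization of a square block to obtain a triangular kernel with positive diagonal. We claim none of these devices. What we contribute is their combination with the stacked factorization (1.5) and the Cholesky factor of $C^TJC$ to prove Theorem 1.1.

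## 3 The hyperbolic QR factorization.

Because the hyperbolic QR factorization was not used above, it can be recovered as a corollary. The following statement differs from the factorization in [1] only in the ordering of the rows.

COROLLARY 3.1. *If $A\in\mathbb{R}^{(p+q)\times n}$ and $A^TJA$ is positive definite, then*

$$HA=\begin{bmatrix}0\\ R\end{bmatrix}$$

*for some $J$-orthogonal $H$ and some nonsingular upper triangular $R\in\mathbb{R}^{n\times n}$.*

PROOF. Theorem 1.1 with $s=0$ gives a $J$-orthogonal $H_0$ such that

$$H_0A=\begin{bmatrix}0\\ L_{22}Q^T\end{bmatrix}.$$

Let $L_{22}Q^T=ZR$ be a QR factorization. Since $n\le p$ by (1.3), the matrix $\operatorname{diag}(I_{p+q-n},Z^T)$ is $J$-orthogonal, and we take $H=\operatorname{diag}(I_{p+q-n},Z^T)H_0$. $\square$

## 4 An example.

The conditions (1.2) do not imply that the stacked matrix in (1.5) is nonsingular, and the proof does not require it to be. To illustrate, let $J=\operatorname{diag}(-1,1,1,1)$ and

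$$A=\begin{bmatrix}1&0&2\\ 0&1&-2\\ 0&0&0\\ 0&1&1\end{bmatrix},\qquad B=\begin{bmatrix}1&0&0\end{bmatrix}.$$

Here $k=2$ and $A^TJA$ is indefinite. The stacked matrix is singular, but it is already lower triangular with nonnegative diagonal, so we may take $Q=I$. Then

$$T=\begin{bmatrix}0&0\\ 1&1\end{bmatrix},\quad C^TJC=\begin{bmatrix}2&-1\\ -1&1\end{bmatrix},\quad L=\begin{bmatrix}1&0\\ -1&1\end{bmatrix},\quad S=\begin{bmatrix}1&-2\\ 0&2\end{bmatrix},$$

and (1.7) yields

$$H=\begin{bmatrix}-3&-2&0&2\\ 0&0&1&0\\ -2&-1&0&2\\ -2&-2&0&1\end{bmatrix},\qquad HAQ=\left[\begin{array}{r|rr}-3&0&0\\ 0&0&0\\ \hline -2&1&0\\ -2&-1&1\end{array}\right].$$

Direct multiplication confirms that $H^TJH=J$.
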